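# Central Limit Theorems for Chaos Expansion Stochastic Approximation up to the Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The USA algorithm of Crépey, Fort, Gobet and Stazhynski is a stochastic approximation in growing dimension. It computes the chaos expansion of the zero $\phi^\star(\theta)$ of a mean field that depends on an uncertain parameter $\theta$ with $d$ components. Its authors left the central limit theorem open. We prove it for tensor trigonometric and Jacobi bases (with exponents at least $-1/2$), assuming a smooth update, a strongly monotone mean field, and sufficient Hölder regularity of $\phi^\star$ and of the Jacobian.

Let the steps be of order $k^{-a}$ with $0<a<1$, the degree of order $k^b$, and the maximal sum of squares of the basis functions of order $k^{bL}$. Smooth statistics of the output are asymptotically Gaussian around their means in the whole range $bL<a$. When $bL>a$, the algorithm can explode in mean square. The means carry an explicit bias, proportional to the step times the number of coefficients. When it is nonzero, this bias dominates the fluctuations once that number grows faster than $k^{a/2}$.

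We remove the bias to any order by extrapolating in the batch size. For trigonometric and Chebyshev bases, this gives a centered limit theorem at rate $k^{-1/2}$, together with confidence intervals, whenever the two Hölder exponents add up to more than $d/2$.

KEYWORDS: stochastic approximation, chaos expansion, uncertainty quantification, central limit theorem, growing dimension, jackknife.

MSC 2010: 62L20, 60F05, 41A10, 62G20.

## 1 Introduction

Stochastic approximation (SA) solves equations that involve an expectation by means of simulation [RM51]. Its practical use relies on the central limit theorem (CLT), which provides error bars and guides the choice of the steps [Duf97, PJ92].

Suppose that the model depends on an uncertain parameter $\theta$ with law $\pi$. The equation becomes

$$h(z,\theta):=\int H(z,v,\theta)\,\mu(\theta,\mathrm dv)=0,\qquad z\in\mathbb R^q, \tag{1.1}$$

and one wants the distribution of its solution $\phi^\star(\theta)$. The USA algorithm (Uncertainty for Stochastic Approximation) of [CFGS17] estimates the coefficients of $\phi^\star$ in an orthonormal basis of $L^2(\pi)$. At iteration $k$ it updates $D_k$ coefficients with a step $\gamma_k$, where $D_k\to\infty$. Almost sure convergence is proved in [CFGS17], and Remark 3.4 there leaves the rates and the CLT open.

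There are two obstacles. First, the linearized drift is a multiplication operator, which does not commute with the projections on the basis. Second, the squared error is of order $\gamma_kD_k$, whereas a fixed coefficient should fluctuate on the scale $\gamma_k^{1/2}$. When $D_k\gg\gamma_k^{-1/2}$, the term discarded by linearization is therefore larger than the term that is kept. The exponents used in the main experiments of [CFGS17] lie in this range.

We show that the discarded term, although large, is deterministic up to $o(\gamma_k^{1/2})$. We then compute it and remove it.

### 1.1 Literature Background

**SA in Hilbert Spaces.** Limit theorems for SA on growing subspaces appear in [Nix84, CW02]. As noted in [CFGS17], their condition on the linearized drift fails for chaos expansions. An upper bound on the mean square error of the USA algorithm is given in the thesis [Sta18].

**Sieve Stochastic Gradient Methods.** Zhang and Simon [ZS22] prove minimax rates for an averaged sieve method in nonparametric regression. The closest distributional results that we know are those of Chen, Hong, Luo and Zhang [CHLZ27]. They prove asymptotic normality of smooth functionals for least squares in a partially linear model, where the recursion is affine. In our notation, their basic limit theorem assumes $Q_k=o(\gamma_k^{-1/2})$, where $Q_k\ge D_k$ is defined in (2.1), and a squared truncation error $o(\gamma_k)$. We treat nonlinear, possibly non-gradient recursions, and we need neither condition.

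**Bias in Large Dimension.** For off-line estimators, it is known that a bias appears when the dimension reaches the square root of the sample size, and that the jackknife reduces it [CJM19, LSM+24]. Higher order corrections are studied in [SGO71, JH20, Kol22]. Our extrapolation applies the generalized jackknife of [SGO71] to the batch size. It is related to the extrapolation in the step size of [DDB20]. The smoothness threshold $d/2$ is familiar from semiparametric statistics [RTLV09, LMNR17].

### 1.2 Contributions and Outline

Under the assumptions of Section 3.1, we obtain:

- the exact leading stochastic term of the mean square error and, when the truncation error is small enough, a pointwise CLT (Theorem 1). For $d=q=1$ and a narrower range of degrees, we also get a CLT for the distribution function of $\phi^\star(\theta)$;
- a CLT for the coefficients and other smooth statistics, with a formula for their bias (Theorem 2). For trigonometric and Chebyshev bases, $D_k$ may be as large as $\gamma_k^{-1+\delta}$, for any $\delta>0$;
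- an extrapolated algorithm with a centered CLT at the Monte Carlo rate, and confidence intervals that require no estimation of the Jacobian (Theorem 3).

The proofs rest on two estimates. The linearized flow is stable in a weighted uniform norm (Lemma 1). Resampling one batch changes the output by only about $\gamma_k$ in $L^1(\pi)$, although the change in $L^2(\pi)$ can be $D_k^{1/2}$ times larger (Lemma 4).

Section 2 describes the algorithms and Section 3 states the results, which are proved in Section 4. Section 5 discusses the design parameters and shows that the exponent in our growth condition cannot be improved.

## 2 Problem Formulation and Algorithms

### 2.1 Chaos Bases

Let $\Theta=\prod_{l=1}^d\Theta_l$ and $\pi=\bigotimes_l\pi_l$. Each factor is of one of two types, and comes with an exponent $L_l$ and a second probability measure $\varpi_l$.

(i) $\Theta_l=\mathbb R/\mathbb Z$, with the uniform law and the trigonometric basis. Then $L_l:=1$ and $\varpi_l:=\pi_l$.

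(ii) $\Theta_l=[-1,1]$, with density proportional to $(1-x)^{\xi_l}(1+x)^{\xi_l'}$, where $\xi_l,\xi'_l\ge-1/2$, and the Jacobi basis. Then $L_l:=2+2\max(\xi_l,\xi_l')$, and $\varpi_l$ is the arcsine law, with density proportional to $(1-x^2)^{-1/2}$.

Set $L:=\sum_lL_l$ and $\varpi:=\bigotimes_l\varpi_l$. Thus $L=d$ for trigonometric and Chebyshev (first kind) bases, and $L=2d$ for Legendre bases. A point is *interior* if none of its coordinates of type (ii) equals $\pm1$.

Given degrees $n_k$, let $\mathcal E_k$ be the space of $\mathbb R^q$-valued polynomials (trigonometric in the variables of type (i)) of degree at most $n_k$ in each variable. Let $P_k$ be the orthogonal projection on $\mathcal E_k$ in $L^2(\pi)$. Its kernel is $K_k(\theta,y)=\sum_iB_i(\theta)B_i(y)$, where the sum runs over the $D_k$ scalar orthonormal basis functions in use. By Lemma 6 in the appendix,

$$D_k\asymp n_k^d,\qquad Q_k:=\sup_\theta K_k(\theta,\theta)\asymp n_k^L. \tag{2.1}$$

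We write $\langle\cdot;\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the scalar product and the norm of $L^2(\pi)$.

### 2.2 The USA Algorithm

Fix a batch size $M$ and a deterministic $\phi^0\in\mathcal E_0$. Let $(\theta_k^s,V_k^s)$, for $k\ge1$ and $1\le s\le M$, be i.i.d. with law $\nu:=\pi(\mathrm d\theta)\mu(\theta,\mathrm dv)$. Written for functions, the USA algorithm without projection is

$$\phi^k=\phi^{k-1}-\frac{\gamma_k}M\sum_{s=1}^MK_k(\cdot,\theta_k^s)\,H\big(\phi^{k-1}(\theta_k^s),V_k^s,\theta_k^s\big). \tag{2.2}$$

We study scalar statistics of the output and their running averages:

$$G(\phi):=\int g(\phi(\theta),\theta)\,\pi(\mathrm d\theta),\qquad \bar G_k:=\frac1k\sum_{i=1}^kG(\phi^i).$$

### 2.3 The Extrapolated USA Algorithm

Fix an integer $r\ge0$. For $0\le i\le r$, set $\omega_i:=\prod_{j\ne i}(1-2^{j-i})^{-1}$, where $j$ runs over $\{0,\dots,r\}$. These are the Lagrange weights at $0$ for the nodes $2^{-i}$. Hence

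$$\sum_i\omega_i=1,\qquad\sum_i\omega_i2^{-il}=0\quad(1\le l\le r). \tag{2.3}$$

> **Input:** $r$, $\{\gamma_k\}$, $\{n_k\}$, $\phi^0$, $G$.
>
> For each $i=0,\dots,r$, start $2^{r-i}$ runs of (2.2) from $\phi^0$, with batch size $2^i$.
>
> **At each iteration,** draw $2^r$ pairs from $\nu$. For each $i$, cut this same sample into $2^{r-i}$ consecutive batches, and give one batch to each run of batch size $2^i$.
>
> **Output:** $\widehat G_k:=\sum_i\omega_i\bar G_k^{[i]}$, where $\bar G_k^{[i]}$ is the mean of $\bar G_k$ over the runs of batch size $2^i$.

Algorithm 1: The extrapolated USA algorithm of order $r$.

## 3 The USA Algorithm Is Asymptotically Gaussian

### 3.1 Assumptions

All functions are measurable. For $s>0$, $C^s$ is the Hölder space on $\Theta$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz.

**H1.** *We have $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$ and $0<a<1$. The positive integers $n_k$ are nondecreasing, and $n_k/k^b$ has a positive finite limit, where $b>0$ and $bL<a$.*

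**H2.** *The function $H$ is infinitely differentiable in $z$. For all $l,m\ge1$,*

$$\sup_\theta\int\Big(|H(0,v,\theta)|+\sup_z|\partial_z^lH(z,v,\theta)|\Big)^m\mu(\theta,\mathrm dv)<\infty .$$

**H3.** *There is $\lambda>0$ such that $x\cdot\partial_zh(z,\theta)x\ge\lambda|x|^2$ for all $x,z,\theta$.*

Equation (1.1) then has a unique solution $\phi^\star(\theta)$. Define

$$H_0(v,\theta):=H(\phi^\star(\theta),v,\theta),\qquad A(\theta):=\partial_zh(\phi^\star(\theta),\theta),\qquad\Gamma(\theta):=\int H_0H_0^\top\mu(\theta,\mathrm dv).$$

**H4.** *We have $\phi^\star\in C^\beta$ and $A\in C^\alpha$, with $\beta\ge\alpha>(L-d)/2$. The function $\Gamma$ is continuous.*

**H5.** *The function $g$ is infinitely differentiable in $z$. The functions $g(0,\cdot)$, $\nabla_zg(0,\cdot)$ and $\partial_z^lg$, for each $l\ge2$, are bounded. The function $f(\theta):=\nabla_zg(\phi^\star(\theta),\theta)$ belongs to $C^\alpha$.*

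H5 covers every chaos coefficient, the second moments, and the integral of any smooth compactly supported function against the law of $\phi(\theta)$. It is stable under linear combinations, so the Gaussian limits below hold jointly for several statistics.

**Remark 3.1.** *The matrix $A(\theta)$ need not be symmetric, and no relation between $A$ and the basis is assumed. When $L=d$, any positive exponents are allowed in H4. On the other hand, H2 and H3 are stronger than the conditions on $H$ in [CFGS17]. They exclude multiple zeros and the discontinuous updates used for quantiles. We do not treat $a=1$ or growing batch sizes.*

### 3.2 Main Results

The asymptotic covariance of ordinary SA, run at a fixed $\theta$, is

$$\Sigma(\theta):=\int_0^\infty e^{-tA(\theta)}\,\Gamma(\theta)\,e^{-tA(\theta)^\top}\mathrm dt .$$

Set

$$\rho:=\min\Big\{\frac{a-bL}2,\ b\Big(\beta-\frac{L-d}2\Big)\Big\}\in(0,1/2).$$

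We write $x_k\preceq y_k$, or $x_k=\widetilde O(y_k)$, if $|x_k|\le C(\log(k+1))^Cy_k$ for some $C$. Convergence in law is denoted by $\Rightarrow$.

**Theorem 1.** *Assume H1 to H4.*

***Rates.*** *For every $\delta>0$, $\|\phi^k-\phi^\star\|_\infty=O(k^{-\rho+\delta})$ almost surely. Moreover,*

$$\mathbb E\|\phi^k-\phi^\star\|_\pi^2=\frac{\gamma_kD_k}M\Big(\int\operatorname{tr}\Sigma\,\mathrm d\varpi+o(1)\Big)+\widetilde O(n_k^{-2\beta}). \tag{3.1}$$

*If $b=1/(2\beta+d)$ and $bL<2a-1$, then $\mathbb E\|k^{-1}\sum_{i\le k}\phi^i-\phi^\star\|_\pi^2=O(k^{-2\beta/(2\beta+d)})$.*

***Pointwise CLT.*** *If $b(2\beta+d)>a$, then at each interior point $\theta$,*

$$\Big(\frac M{\gamma_kK_k(\theta,\theta)}\Big)^{1/2}\big(\phi^k(\theta)-\phi^\star(\theta)\big)\Rightarrow\mathcal N(0,\Sigma(\theta)). \tag{3.2}$$

*This holds jointly at finitely many distinct interior points, with independent limits.*

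***Distribution function.*** *Let $d=q=1$ and $3b<a<b(2\beta+1)$. Suppose that $\{\phi^\star=y\}$ consists of finitely many interior points $\theta_i$, with $(\phi^\star)'(\theta_i)\neq0$. Write $\pi'$ and $\varpi'$ for the Lebesgue densities. Then*

$$\Big(\frac M{\gamma_kD_k}\Big)^{1/2}\big(\pi(\phi^k\le y)-\pi(\phi^\star\le y)\big)\Rightarrow\mathcal N\Big(0,\sum_i\frac{\Sigma(\theta_i)\,\pi'(\theta_i)\,\varpi'(\theta_i)}{(\phi^\star)'(\theta_i)^2}\Big). \tag{3.3}$$

The rate of the averaged iterate is the minimax rate of nonparametric regression [Sto82].

For a statistic $G$, let $\psi:=(A^\top)^{-1}f$ and

$$s_G^2:=\int f^\top\Sigma f\,\mathrm d\pi,\qquad\bar s_G^2:=\int\psi^\top\Gamma\psi\,\mathrm d\pi,\qquad\mathfrak b_G:=\frac12\int\operatorname{tr}\Big[\Big(\partial_z^2g-\sum_{i=1}^q\psi_i\,\partial_z^2h_i\Big)\Sigma\Big]\mathrm d\varpi .$$

The second derivatives are taken at $(\phi^\star(\theta),\theta)$. Note that the variances are integrals against $\pi$, while the bias is an integral against $\varpi$.

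**Theorem 2.** *Assume H1 to H5.*

***Fluctuations.*** *We have*

$$\sqrt{M/\gamma_k}\,\big(G(\phi^k)-\mathbb EG(\phi^k)\big)\Rightarrow\mathcal N(0,s_G^2),\qquad\sqrt{Mk}\,\big(\bar G_k-\mathbb E\bar G_k\big)\Rightarrow\mathcal N(0,\bar s_G^2). \tag{3.4}$$

***Bias.*** *We have*

$$\mathbb EG(\phi^k)-G(\phi^\star)=\frac{\gamma_kD_k}M\big(\mathfrak b_G+o(1)\big)+\widetilde O(n_k^{-\alpha-\beta}). \tag{3.5}$$

In particular, the limiting covariance of the coefficients of indices $i$ and $j$ is $\int B_iB_j\Sigma\,\mathrm d\pi$. The limit is a white noise with local covariance $\Sigma(\theta)$. Comparing (3.4) and (3.5) gives the following.

**Corollary 1.** *Assume H1 to H5 and $b(\alpha+\beta)>a/2$. Let $\iota:=\lim_kD_k\sqrt{\gamma_k/M}\in[0,\infty]$.*

- *If $\iota<\infty$, then $\sqrt{M/\gamma_k}\,(G(\phi^k)-G(\phi^\star))\Rightarrow\mathcal N(\iota\,\mathfrak b_G,s_G^2)$.*
- *If $\iota=\infty$, then $M(G(\phi^k)-G(\phi^\star))/(\gamma_kD_k)\to\mathfrak b_G$ in probability.*

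*Thus, when $\mathfrak b_G\ne0$, the centered CLT at $G(\phi^\star)$ holds if and only if $2bd<a$.*

**Theorem 3.** *Assume H1 to H5, $b(\alpha+\beta)>1/2$ and $(r+2)\rho>1/2$. Then the output of Algorithm 1 satisfies*

$$\sqrt{2^rk}\,\big(\widehat G_k-G(\phi^\star)\big)\Rightarrow\mathcal N(0,\bar s_G^2). \tag{3.6}$$

*Suppose also that $r\ge1$ and $\bar s_G>0$. Let $S_k^2$ be the unbiased sample variance of the values of $\bar G_k$ in the $2^r$ runs of batch size one. Then $2^{r/2}(\widehat G_k-G(\phi^\star))/S_k$ converges in law to Student's distribution with $2^r-1$ degrees of freedom.*

**Remark 3.2.** *The number $2^rk$ is the total number of draws, and $\bar s_G^2$ is the $\pi$-average of the Polyak–Juditsky variances at fixed $\theta$. So extrapolation has no cost in asymptotic variance.*

*Parameters $(a,b,r)$ satisfying the conditions of Theorem 3 exist exactly when $\alpha+\beta>L/2$. For trigonometric and Chebyshev bases, this reads $\alpha+\beta>d/2$. Below this threshold, the parametric rate is known to be unattainable in the closely related missing data model [RTLV09]. We do not prove a lower bound for the present model.*

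## 4 Proofs of Theorems 1 to 3

Constants do not depend on time indices or on $\theta$. We write $\|\cdot\|_m$ for the norm of $L^m(\mathbb P)$, while $\|\cdot\|_\infty$ is the supremum over $\Theta$. A quantity is *negligible* if it is $O(k^{-m})$ for every $m$. Each argument uses finitely many derivatives of $H$. We let $\Lambda(v,\theta)\ge1$ be a common bound for them and for $H_0$, with the moments given by H2.

Set $t_k:=\sum_{i\le k}\gamma_i$ and $\kappa_{k,j}:=e^{-c(t_k-t_j)}$, where $c>0$ may decrease from one occurrence to the next. Since $1/i=o(\gamma_i)$, for every fixed $s$ and all $1\le j\le k$,

$$(k/j)^s\kappa_{k,j}\le C\kappa_{k,j},\qquad\sum_{j\le k}\gamma_j\kappa_{k,j}\le C,\qquad\gamma_j\sum_{i\ge j}\kappa_{i,j}\le C. \tag{4.1}$$

Also, $\kappa_{k,j}$ is negligible for $j\le k/2$, and $j/k\to1$ uniformly on $\{t_k-t_j\le T\}$ for each fixed $T$.

Let $w_k(\theta):=\prod_lw^l_{n_k}(\theta_l)$, with the weights of Lemma 6. This function is nondecreasing in $k$, and

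$$c\le w_k\le Cn_k^{(L-d)/2},\qquad w_k^2\,\pi\le C\varpi,\qquad K_k(\theta,\theta)\le Cn_k^dw_k(\theta)^2. \tag{4.2}$$

For a function $F(v,\theta)$, put $\bar F(\theta):=\int F(v,\theta)\mu(\theta,\mathrm dv)$ and

$$N_kF:=\frac1M\sum_sK_k(\cdot,\theta^s_k)F(V_k^s,\theta_k^s)-P_k\bar F .$$

If $F$ depends only on the first $k-1$ batches, we call it predictable. Then $N_kF$ is conditionally centered, and the conditional mean of $\|N_kF\|_\pi^2$ is at most $Q_k\int|F|^2\mathrm d\nu$. Omitting the arguments $(v,\theta)$, the error $e_k:=\phi^k-\phi^\star$ satisfies

$$e_k=e_{k-1}-\gamma_kP_kh(\phi^\star+e_{k-1})-\gamma_kN_kH(\phi^\star+e_{k-1}). \tag{4.3}$$

Finally, we use Jackson's theorem [Tim63, Chapter 5]: a function $F\in C^s$ is within $C\|F\|_{C^s}n_k^{-s}$ of $\mathcal E_k$ in the uniform norm.

### 4.1 The Linearized Flow

Identify $A$ with the corresponding multiplication operator, and set

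$$U_{k,j}:=(I-\gamma_kP_kA)\cdots(I-\gamma_{j+1}P_{j+1}A)P_j .$$

By H2 and H3, the operator $I-\gamma_iP_iA$ has norm at most $1-\lambda\gamma_i/2$ on $\mathcal E_i$ for large $i$. Hence

$$\|U_{k,j}\|_{L^2(\pi)\to L^2(\pi)}\le C\kappa_{k,j}. \tag{4.4}$$

Since $U_{k,j}=P_kU_{k,j}P_j$, this operator has a polynomial kernel, which satisfies

$$\|U_{k,j}(\theta,\cdot)\|_\pi\le C\kappa_{k,j}K_k(\theta,\theta)^{1/2},\qquad|U_{k,j}(\theta,y)|\le C\kappa_{k,j}\big(Q_kK_k(\theta,\theta)\big)^{1/2}. \tag{4.5}$$

**Lemma 1.** *Uniformly in $j\le k$ and $\theta$,*

$$\int\big(|U_{k,j}(\theta,y)|+|U_{k,j}(y,\theta)|\big)w_k(y)\,\pi(\mathrm dy)\preceq\kappa_{k,j}\,w_k(\theta).$$

*Proof.* We construct a norm in which each step is a contraction. As in the theory of Toeplitz operators, we use that the commutator of a projection with a Hölder multiplier is regularizing.

*Step 1: extension of the flow.* Write $P_i=\prod_lP_i^l$, where $P_i^l$ acts on the variable $\theta_l$. For fixed $i$, the operators $S_i^l:=2P_i^l-I$ are commuting unitary involutions. For an operator $X$, let $\mathcal C_i^l(X):=(X+S_i^lXS_i^l)/2$. For $J\subset\{1,\dots,d\}$, let $A_i^J:=(\prod_{l\in J}\mathcal C_i^l)(A)$, and write $\tilde A_i$ when $J$ is the full set.

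The operator $\tilde A_i$ commutes with $P_i$, and $P_i\tilde A_iP_i=P_iAP_i$. It therefore equals $P_iA$ on $\mathcal E_i$. So $U_{k,j}=ZP_j$, where

$$Z:=(I-\gamma_k\tilde A_k)\cdots(I-\gamma_{j+1}\tilde A_{j+1}).$$

The adjoint $Z^*$ is a product of the same kind, with $A^\top$ in place of $A$ and the factors in reverse order.

*Step 2: mixed norms.* Fix $k$, put $\ell:=\log(k+2)$, and define

$$\|x\|_J:=\sup_{(\theta_l)_{l\notin J}}\frac{\big(\int|x|^2\prod_{l\in J}\pi_l(\mathrm d\theta_l)\big)^{1/2}}{\prod_{l\notin J}w^l_{n_k}(\theta_l)} .$$

For $i\le k$, the kernel bound (A.1) for $P_i^l$ remains true with $n_k$ on its right side. Hence $P_i^l$ and $S_i^l$ have norm at most $C\ell$ for every $\|\cdot\|_J$.

Freeze the variables outside $J$. Then $A_i^J$ acts on the $L^2$ space of the remaining variables as an average of unitary conjugates of $A$. It is thus bounded and $\lambda$-coercive. As a function of the frozen variables, it is Hölder in operator norm, with exponent $\alpha':=\min(\alpha,1)$. In particular, for all $i$ larger than a constant,

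$$\|(I-\gamma_iA_i^J)x\|_J\le(1-\lambda\gamma_i/2)\|x\|_J .$$

*Step 3: commutators.* Let $l\notin J$. In the variable $\theta_l$, the kernel of $[A_i^J,P_i^l]$ is the kernel of $P_i^l$ multiplied by $A_i^J(\theta_l)-A_i^J(y)$. Split the integral at $\operatorname{dist}(\theta_l,y)=\delta$. Apply (A.1) and the Hölder bound to the near part. Apply (A.1) and the Cauchy–Schwarz inequality to the far part. This gives

$$\|[A_i^J,P_i^l]x\|_J\le C\delta^{\alpha'}\|x\|_J+C\delta^{-1}\|x\|_{J\cup\{l\}} .$$

We have $\mathcal C_i^l(X)-X=S_i^l[X,P_i^l]$. By telescoping,

$$\tilde A_i-A_i^J=\sum_{l\notin J}\Big(\prod_{l'\notin J,\ l'<l}\mathcal C_i^{l'}\Big)\big(S_i^l[A_i^J,P_i^l]\big).$$

It follows that

$$\|(\tilde A_i-A_i^J)x\|_J\le C\ell^{2d}\Big(\delta^{\alpha'}\|x\|_J+\delta^{-1}\sum_{l\notin J}\|x\|_{J\cup\{l\}}\Big).$$

*Step 4: contraction.* Choose $\delta$ such that $C\ell^{2d}\delta^{\alpha'}=\lambda/4$. For some $B$ with $\lambda\le B\preceq1$, we obtain

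$$\|(I-\gamma_i\tilde A_i)x\|_J\le(1-\lambda\gamma_i/4)\|x\|_J+\gamma_iB\sum_{l\notin J}\|x\|_{J\cup\{l\}} .$$

Thus $I-\gamma_i\tilde A_i$ contracts the norm $\|x\|_*:=\max_J(8dB/\lambda)^{|J|}\|x\|_J$ by the factor $1-\lambda\gamma_i/8$. The same estimates bound each of the finitely many initial factors by a constant. Moreover, $\|x\|_\emptyset\le\|x\|_*\preceq\|x\|_\emptyset$, because the weights are bounded in $L^2(\pi_l)$.

So $ZP_j$ and $P_jZ^*$ both have norm $\widetilde O(\kappa_{k,j})$ for $\|x\|_\emptyset=\sup|x|/w_k$. For integral operators, this is the stated bound. □

We will compare the adjoint flow with the flow at fixed $\theta$. For any $f\in L^2(\pi)$, put $f_{k,j}:=\prod_{i=j+1}^k(I-\gamma_iA^\top)f$. Summing the increments of $i\mapsto U_{i,j}^*f_{k,i}$ gives

$$U_{k,j}^*f=P_jf_{k,j}+\sum_{i=j+1}^k\gamma_i\,U_{i-1,j}^*A^\top(I-P_i)f_{k,i}. \tag{4.6}$$

**Lemma 2.** *Let $m\ge2$, and let $y_j$ be a constant times a power of $j$ times a power of $\log(j+1)$.*

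*(a) If $\|x_j(\theta)\|_m\le y_jw_j(\theta)$ for all $\theta$, then $\|\sum_{j\le k}\gamma_j(U_{k,j}x_j)(\theta)\|_m\preceq y_kw_k(\theta)$.*

*(b) Let $F_j$ and $Y_j$ be predictable, with $|F_j(v,\theta)|\le\Lambda(v,\theta)Y_j(\theta)$ and $\sup_\theta\|Y_j(\theta)\|_m\le y_j$. Then*

$$\Big\|\sum_{j\le k}\gamma_j(U_{k,j}N_jF_j)(\theta)\Big\|_m\le Cy_k\big(\gamma_kK_k(\theta,\theta)\big)^{1/2}.$$

*Proof.* Part (a) follows from Minkowski's inequality, Lemma 1 and (4.1).

In (b), the $j$-th term $d_j$ is the conditionally centered version of $\gamma_jM^{-1}\sum_sU_{k,j}(\theta,\theta_j^s)F_j(V_j^s,\theta_j^s)$. Let $\mathbb E_{j-1}$ denote conditioning on the first $j-1$ batches. Rosenthal's inequality [HH80, Theorem 2.12] states that

$$\mathbb E\Big|\sum_jd_j\Big|^m\le C\Big\|\sum_j\mathbb E_{j-1}|d_j|^2\Big\|_{m/2}^{m/2}+C\sum_j\mathbb E|d_j|^m .$$

By Minkowski's inequality, (4.5) and (4.1), the first term is at most $Cy_k^m(\gamma_kK_k(\theta,\theta))^{m/2}$. The second is at most the same quantity times $(\gamma_kQ_k)^{(m-2)/2}$. Finally, $\gamma_kQ_k\to0$ by H1. □

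### 4.2 Expansion of the Error

Set

$$\sigma_k:=(\gamma_kn_k^d)^{1/2}+n_k^{-\beta},\qquad\varepsilon_k:=n_k^{(L-d)/2}\sigma_k\asymp k^{-\rho}.$$

Then $\sigma_kw_k\le C\varepsilon_k$ and $\gamma_kQ_k\le C\varepsilon_k^2$.

Let $H_l:=\partial_z^lH(\phi^\star)/l!$. We define processes $e^{(p)}$, for $p\ge1$, by $e^{(1)}_0=e_0$, $e_0^{(p)}=0$ for $p\ge2$, and

$$e_k^{(p)}=e_{k-1}^{(p)}-\gamma_kP_k\bar T^{(p)}_{k-1}-\gamma_kN_kT_{k-1}^{(p-1)}. \tag{4.7}$$

Here $T^{(0)}_k:=H_0$ and, for $p\ge1$,

$$T_k^{(p)}:=\sum_{l=1}^p\ \sum_{p_1+\dots+p_l=p}H_l\big[e_k^{(p_1)},\dots,e_k^{(p_l)}\big].$$

The system is triangular, because $\bar T^{(p)}-Ae^{(p)}$ involves only orders below $p$. The first order term is $e^{(1)}_k=\tau_k+\zeta_k$, where

$$\tau_k=(I-\gamma_kP_kA)\tau_{k-1},\quad\tau_0=e_0,\qquad\zeta_k:=-\sum_{j\le k}\gamma_jU_{k,j}N_jH_0 .$$

The functions $\phi^\star+\tau_k$, $\zeta_k$ and $e_k^{(p)}$, for $p\ge2$, belong to $\mathcal E_k$.

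**Lemma 3.** *For all $p,R\ge1$ and $m\ge2$,*

$$|\tau_k|\preceq n_k^{-\beta}w_k,\qquad\|\tau_k\|_\pi\le Cn_k^{-\beta},\qquad\|\zeta_k(\theta)\|_m\le C\big(\gamma_kK_k(\theta,\theta)\big)^{1/2}, \tag{4.8}$$

$$\|e_k^{(p)}(\theta)\|_m\preceq\varepsilon_k^{p-1}\sigma_kw_k(\theta), \tag{4.9}$$

$$\mathbb E\Big\|e_k-\sum_{p\le R}e_k^{(p)}\Big\|_\pi^2\preceq\varepsilon_k^{2R+2}. \tag{4.10}$$

*Proof.* For any $\phi^\circ\in\mathcal E_j$,

$$\tau_k+\phi^\star-\phi^\circ=U_{k,j}(\tau_j+\phi^\star-\phi^\circ)+\sum_{i=j+1}^k\gamma_iU_{k,i}A(\phi^\star-\phi^\circ).$$

Taking $j=0$ and $\phi^\circ=0$ shows that $\|\tau_k\|_\pi$ is bounded. Next take $j=\lfloor k/2\rfloor$ and a Jackson approximant $\phi^\circ$ of $\phi^\star$. The first term on the right is then uniformly negligible. Lemma 1 and (4.4) give the two bounds on $\tau_k$. Lemma 2(b) gives the bound on $\zeta_k$. This proves (4.8), and (4.9) for $p=1$.

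Suppose that (4.9) holds for all orders below $p$ and all $m$. By Hölder's inequality,

$$\|(\bar T^{(p)}_k-Ae_k^{(p)})(\theta)\|_m\preceq\varepsilon_k^{p-1}\sigma_kw_k(\theta).$$

Likewise, $|T_k^{(p-1)}|\le\Lambda Y$ with $\sup_\theta\|Y(\theta)\|_m\preceq\varepsilon_k^{p-1}$. Solving (4.7) with the flow $U$ and applying Lemma 2 proves (4.9) at order $p$.

Now let $x_k:=\sum_{p\le R}e_k^{(p)}$ and $z_k:=e_k-x_k\in\mathcal E_k$. By (4.7), $x_k$ satisfies (4.3) up to two residuals:

$$h(\phi^\star+x_{k-1})-\sum_{p=1}^R\bar T_{k-1}^{(p)}\ \text{ in the drift},\qquad H(\phi^\star+x_{k-1})-\sum_{p=0}^{R-1}T^{(p)}_{k-1}\ \text{ under }N_k.$$

By Taylor's formula and (4.9), their norms in $L^2(\mathbb P\otimes\nu)$ are $\widetilde O(\varepsilon_k^{R+1})$ and $\widetilde O(\varepsilon_k^R)$ respectively. By H2 and H3, for large $k$ the map $\phi\mapsto\phi-\gamma_kP_kh(\phi)$ contracts $\mathcal E_k$ by the factor $1-\lambda\gamma_k/2$. Hence

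$$\mathbb E\|z_k\|_\pi^2\le\big(1-\lambda\gamma_k/2+C\gamma_k^2Q_k\big)\mathbb E\|z_{k-1}\|_\pi^2+\widetilde O\big(\gamma_k\varepsilon_k^{2R+2}+\gamma_k^2Q_k\varepsilon_k^{2R}\big).$$

Since $\gamma_kQ_k\le C\varepsilon_k^2\to0$, (4.10) follows from (4.1). □

We record three consequences. Since $\|z_k\|_\infty\le Q_k^{1/2}\|z_k\|_\pi$, taking $R$ large makes $\mathbb E\|z_k\|_\infty^2$ smaller than any given power of $1/k$. Therefore

$$\|(e_k-\tau_k-\zeta_k)(\theta)\|_2\preceq\varepsilon_k\sigma_kw_k(\theta). \tag{4.11}$$

For $x\in\mathcal E_k$, the identity $x=P_kx$, the bound (A.1) and Hölder's inequality give

$$\|x/w_k\|_\infty\le C_mn_k^{d/m}\|x/w_k\|_{L^m(\varpi)}.$$

Apply this with large $m$ to $\zeta_k$ and to the $e_k^{(p)}$, $p\ge2$, and use Markov's inequality. For each $\delta>0$, we obtain that, outside an event of negligible probability,

$$|\zeta_k|\le k^\delta\sigma_kw_k\quad\text{and}\quad|e_k-\tau_k-\zeta_k|\le k^\delta\varepsilon_k\sigma_kw_k\quad\text{on }\Theta. \tag{4.12}$$

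The same argument shows that $\mathbb E\|x_k\|_\infty^4$ is bounded. So, for every event $\mathcal B$ and every $m$,

$$\mathbb E\big[\|e_k\|_\infty^2\mathbf 1_{\mathcal B}\big]\le C_m\big(\mathbb P(\mathcal B)^{1/2}+k^{-m}\big). \tag{4.13}$$

### 4.3 Proof of Theorem 1

The almost sure rate follows from (4.8), (4.12) and the Borel–Cantelli lemma.

**Pointwise CLT.** Fix an interior point $\theta$ and $x\in\mathbb R^q$. Let $\chi_k:=K_k(\theta,\cdot)/K_k(\theta,\theta)^{1/2}$. By (A.1) and (A.2), the probability measures $\chi_k^2\pi$ converge weakly to the point mass at $\theta$. By (A.2) and H1, uniformly on $\{t_k-t_i\le T\}$,

$$\|(I-P_i)\chi_k\|_\pi^2=1-K_i(\theta,\theta)/K_k(\theta,\theta)\to0 .$$

Apply (4.6) to $f=\chi_kx$. Since $A$ is continuous, we get, uniformly on $\{t_k-t_j\le T\}$,

$$\big\|U_{k,j}^*(\chi_kx)-\chi_k\,e^{-(t_k-t_j)A(\theta)^\top}x\big\|_\pi\to0 .$$

Now

$$x\cdot\zeta_k(\theta)=-K_k(\theta,\theta)^{1/2}\sum_j\gamma_j\langle U_{k,j}^*(\chi_kx);N_jH_0\rangle_\pi$$

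is a sum of independent centered variables. By (4.4), the indices with $t_k-t_j>T$ contribute at most $Ce^{-cT}\gamma_kK_k(\theta,\theta)$ to its variance. Since $\Gamma$ is continuous, the other indices give a Riemann sum for the integral defining $\Sigma(\theta)$. Letting $k\to\infty$ and then $T\to\infty$ yields

$$\mathbb E\big[\zeta_k(\theta)\zeta_k(\theta)^\top\big]=\frac{\gamma_kK_k(\theta,\theta)}M\big(\Sigma(\theta)+o(1)\big). \tag{4.14}$$

The normalized covariance between two distinct points tends to zero, because the corresponding functions $\chi_k$ concentrate on disjoint neighborhoods. The bound on $\sum_j\mathbb E|d_j|^4$ in the proof of Lemma 2 is Lyapunov's condition. So the joint CLT holds for $\zeta_k$.

If $b(2\beta+d)>a$, then (4.8) and (4.11) show that $(e_k-\zeta_k)(\theta)=o_{\mathbb P}((\gamma_kD_k)^{1/2})$. This proves (3.2).

**Quadratic terms.** Let $\Psi(z,\theta)$ be a scalar function that vanishes at $z=0$ together with its gradient, and has bounded second and third derivatives in $z$. Then

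$$\big|\Psi(e_k)-\tfrac12\partial_z^2\Psi(0)[\zeta_k,\zeta_k]\big|\le C\big(|e_k-\zeta_k|^2+|e_k-\zeta_k||\zeta_k|+|\zeta_k|^3\big).$$

Integrate against $\mathbb P\otimes\pi$ and use (4.2), (4.8) and (4.11). Bound the middle term by $|\zeta_k|^2/\log k+|e_k-\zeta_k|^2\log k$. The result is $o(\gamma_kD_k)+\widetilde O(n_k^{-2\beta})$.

Moreover, $\mathbb E|\zeta_k(\theta)|^2\le C\gamma_kD_k\frac{\mathrm d\varpi}{\mathrm d\pi}(\theta)$. So (4.14), (A.2) and dominated convergence give

$$\Big\|\mathbb E\Psi(e_k)-\frac{\gamma_kD_k}{2M}\operatorname{tr}\big(\partial_z^2\Psi(0)\Sigma\big)\frac{\mathrm d\varpi}{\mathrm d\pi}\Big\|_{L^1(\pi)}=o(\gamma_kD_k)+\widetilde O(n_k^{-2\beta}). \tag{4.15}$$

The choice $\Psi=|z|^2$ proves (3.1).

**The averaged iterate.** We have $\mathbb E\|N_jH_0\|_\pi^2\le C\int K_j(\theta,\theta)\,\mathrm d\pi=CD_j$. By (4.1) and (4.4), the mean square norm of $k^{-1}\sum_{i\le k}\zeta_i$ is therefore $O(D_k/k)$. For $b=1/(2\beta+d)$, this is $O(k^{-2b\beta})$. The average of the $\tau_i$ has norm $O(k^{-b\beta})$. Finally,

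$$\varepsilon_k\sigma_k\le C\big(\gamma_kn_k^{(L+d)/2}+n_k^{(L-d)/2-2\beta}\big).$$

By $bL<2a-1$ and H4, this is smaller than $k^{-b\beta}$ by a power of $k$. We conclude with (4.11).

**Distribution function.** Here $\beta>1$ and $\sigma_k\asymp(\gamma_kn_k)^{1/2}$, and $n_k\sigma_k$ decays like a power of $k$. Take $\delta$ small and work on the event (4.12).

By uniform convergence, the sets $\{\phi^k\le y\}$ and $\{\phi^\star\le y\}$ can differ only near the $\theta_i$. There $w_k$ is bounded, so $|e_k|\le Ck^\delta\sigma_k$. The two sets can thus differ only on the intervals $|\theta-\theta_i|\le k^{2\delta}\sigma_k$.

By Bernstein's inequality for polynomials, $|\zeta_k'|\le Cn_kk^\delta\sigma_k$ near $\theta_i$. So the oscillation of $\zeta_k$ on each of these intervals is $o(\sigma_k)$. On them we also have $e_k-\zeta_k=o(\sigma_k)$. Hence, uniformly on each interval,

$$\phi^k(\theta)-y=(\phi^\star)'(\theta_i)(\theta-\theta_i)(1+o(1))+e_k(\theta_i)+o(\sigma_k).$$

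Since $e_k(\theta_i)=O_{\mathbb P}(\sigma_k)$, it follows that

$$\pi(\phi^k\le y)-\pi(\phi^\star\le y)=-\sum_i\frac{\pi'(\theta_i)\,e_k(\theta_i)}{|(\phi^\star)'(\theta_i)|}+o_{\mathbb P}(\sigma_k).$$

Now (3.3) follows from (3.2) and (A.2). □

### 4.4 Sensitivity to One Batch

Replace the $j$-th batch by an independent copy. Let $\check\phi^i$ be the resulting run, and put $\Delta_i:=\phi^i-\check\phi^i$.

**Lemma 4.** *Uniformly in $1\le j\le k$,*

$$\Big\|\int|\Delta_k|\,w_k\,\mathrm d\pi\Big\|_2\preceq\gamma_j\kappa_{k,j}+k^{-2}.$$

*Proof.* Include the copy in the filtration from time $j$ on. The argument for (4.10), now without residuals, gives $\mathbb E\|\Delta_k\|_\pi^2\le C\kappa_{k,j}$. This settles the case $j<k/2$.

Suppose that $j\ge k/2$ and $k$ is large. For $j\le i\le k$, the quantities $\gamma_i$, $n_i$ and $w_i$ are comparable to their values at $k$. For $i>j$, the matrix function $\mathcal J_i:=\int_0^1\partial_zH(\check\phi^{i-1}+u\Delta_{i-1})\,\mathrm du$ is predictable and bounded by $\Lambda$. We have

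$$\Delta_i=(I-\gamma_iP_iA)\Delta_{i-1}-\gamma_iP_i\big((\bar{\mathcal J}_i-A)\Delta_{i-1}\big)-\gamma_iN_i(\mathcal J_i\Delta_{i-1}).$$

Let $W_i:=\bar{\mathcal J}_i-A$ if $\|\bar{\mathcal J}_i-A\|_\infty\le k^{-\rho/2}$, and $W_i:=0$ otherwise. Let $X$ solve the same linear recursion with $W_i$ in place of $\bar{\mathcal J}_i-A$, starting from $X_j=\Delta_j$. By (4.8) and (4.12), applied to both runs, $X=\Delta$ on $[j,k]$ outside an event of negligible probability. By (4.13), it is enough to bound $X$.

We have $X=X^0+\mathcal TX$, where

$$X_i^0:=U_{i,j}\Delta_j,\qquad(\mathcal TY)_i:=-\sum_{l=j+1}^i\gamma_lU_{i,l}\big(W_lY_{l-1}+N_l(\mathcal J_lY_{l-1})\big).$$

Fix $c_0>0$ such that (4.4) and Lemma 1 hold with $c=2c_0$. For adapted processes with $Y_i\in\mathcal E_i$, set

$$[Y]_1:=\max_{j\le i\le k}e^{c_0(t_i-t_j)}\Big\|\int|Y_i|w_k\,\mathrm d\pi\Big\|_2,\qquad[Y]_2:=\max_{j\le i\le k}e^{c_0(t_i-t_j)}\big\|\,\|Y_i\|_\pi\big\|_2 .$$

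For $x\in\mathcal E_k$, (4.2) gives $|x|\le Cn_k^{d/2}w_k\|x\|_\pi$. Hence

$$[Y]_1\le C[Y]_2,\qquad[Y]_2\le Cn_k^{d/2}[Y]_1 .$$

We claim that $\mathcal T$ gains a power of $k$ in one norm and loses only logarithms in the other:

$$[\mathcal TY]_2\le Ck^{-\rho/2}[Y]_2,\qquad[\mathcal TY]_1\preceq[Y]_1. \tag{4.16}$$

For the first bound, use (4.4). The terms with $W_l$ contribute at most $Ck^{-\rho/2}[Y]_2$. The terms with $N_l$ are orthogonal, and contribute at most $C(\gamma_kQ_k)^{1/2}[Y]_2$.

For the second bound, Lemma 1 gives

$$\int|(\mathcal TY)_i|w_k\,\mathrm d\pi\preceq\sum_{l=j+1}^i\gamma_le^{-2c_0(t_i-t_l)}\Big(\int|Y_{l-1}|w_k\,\mathrm d\pi+Z_l\Big),$$

where $Z_l$ is the average of $\Lambda|Y_{l-1}|w_k$ over the $l$-th batch. We have $\mathbb E_{l-1}Z_l\le C\int|Y_{l-1}|w_k\,\mathrm d\pi$, and

$$\mathbb EZ_l^2\le Cn_k^{L-d}\,\mathbb E\|Y_{l-1}\|_\pi^2\le CQ_k\,\mathbb E\Big(\int|Y_{l-1}|w_k\,\mathrm d\pi\Big)^2 .$$

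So the integrals and the conditional means contribute $\widetilde O([Y]_1)$. The orthogonal terms $Z_l-\mathbb E_{l-1}Z_l$ contribute $\widetilde O((\gamma_kQ_k)^{1/2}[Y]_1)$. This proves (4.16).

Next, $X_i^0$ is a sum of $2M$ terms $\pm\gamma_jM^{-1}U_{i,j}(\cdot,\theta)H(\phi^{j-1}(\theta),V,\theta)$. In each of them, $(\theta,V)\sim\nu$ is independent of $\phi^{j-1}$. Both $\sup_\theta\mathbb E|\phi^{j-1}(\theta)|^2$ and $\int w_k^2\,\mathrm d\pi$ are bounded. Lemma 1 therefore gives $[X^0]_1\preceq\gamma_j$. By (4.16), $[X]_2\le2[X^0]_2\preceq n_k^{d/2}\gamma_j$.

Finally, fix an integer $R$ with $R\rho>bd$, and write

$$X=\sum_{p<R}\mathcal T^pX^0+\mathcal T^RX.$$

Apply the second bound of (4.16) to the sum and the first bound to the last term. This gives $[X]_1\preceq\gamma_j$. □

**Lemma 5.** *Let $F_i(z,\theta)$ be deterministic, bounded, and $\eta_i$-Lipschitz in $z$. Then*

$$\operatorname{Var}\int F_k(e_k)\,\mathrm d\pi\preceq\gamma_k\eta_k^2,\qquad\operatorname{Var}\sum_{i=1}^k\int F_i(e_i)\,\mathrm d\pi\preceq\sum_{i=1}^k\eta_i^2 .$$

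*Proof.* The Efron–Stein inequality [BLM13, Theorem 3.1] bounds the variance of a function of independent batches by half the sum of its mean square changes when one batch is resampled. Put $\Omega_{ji}:=\gamma_j\kappa_{i,j}+i^{-2}$ for $j\le i$, and $\Omega_{ji}:=0$ otherwise. By Lemma 4, the second variance is

$$\widetilde O\Big(\sum_j\Big(\sum_i\Omega_{ji}\eta_i\Big)^2\Big).$$

By (4.1), the row sums and column sums of $\Omega$ are bounded, so $\Omega$ is bounded on $\ell^2$. This proves the second claim. The first follows in the same way from $\sum_j\Omega_{jk}^2\le C\gamma_k$. □

### 4.5 Proof of Theorem 2

**The adjoint flow.** Let $f$ be as in H5, and put $u_{k,j}:=U_{k,j}^*f$. Consider the convex compact set of $\lambda$-coercive matrices of norm at most $\|A\|_\infty$. On a fixed complex neighborhood of this set, the polynomial $X\mapsto\prod_{i=j+1}^k(I-\gamma_iX)$ is bounded by $C\kappa_{k,j}$. Cauchy's estimates give the same bound for its derivatives on the set. Hence $\|f_{k,j}\|_{C^\alpha}\le C\kappa_{k,j}$.

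By Jackson's theorem and Lemma 1 for $U_{i,i}=P_i$, we get $|(I-P_i)f_{k,i}|\preceq\kappa_{k,i}n_i^{-\alpha}w_i$. Then (4.6), Lemma 1 and (4.1) give

$$\|u_{k,j}-f_{k,j}\|_\infty\preceq n_k^{(L-d)/2-\alpha}\kappa_{k,j}.$$

By H4, the right side is $o(1)\kappa_{k,j}$, logarithms included. Therefore

$$\|u_{k,j}\|_\infty\le C\kappa_{k,j},\qquad\sup_{j:\ t_k-t_j\le T}\big\|u_{k,j}-e^{-(t_k-t_j)A^\top}f\big\|_\infty\to0. \tag{4.17}$$

**Decomposition.** Let $\tilde h(z):=h(\phi^\star+z)-Az$ and $\tilde g(z):=g(\phi^\star+z)-g(\phi^\star)-f\cdot z$. Solving (4.3) with the flow $U$ gives the identity

$$G(\phi^k)-G(\phi^\star)=\langle f;\tau_k\rangle_\pi+\mathcal M_k+\mathcal R_k, \tag{4.18}$$

where

$$\mathcal M_k:=-\sum_{j\le k}\gamma_j\langle u_{k,j};N_jH(\phi^{j-1})\rangle_\pi,\qquad\mathcal R_k:=\int\tilde g(e_k)\,\mathrm d\pi-\sum_{j\le k}\gamma_j\langle u_{k,j};\tilde h(e_{j-1})\rangle_\pi .$$

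**Bias.** For the first term of (4.18), we use the usual duality argument of Galerkin methods. The increment of $i\mapsto\langle f_{k,i};\tau_i\rangle_\pi$ is $\gamma_i\langle(I-P_i)f_{k,i};A\tau_{i-1}\rangle_\pi$. By Jackson's theorem, (4.8) and (4.1),

$$|\langle f;\tau_k\rangle_\pi|\le Cn_k^{-\alpha-\beta}. \tag{4.19}$$

The term $\mathcal M_k$ is centered. To compute $\mathbb E\mathcal R_k$, apply (4.15) to $\tilde g$ and to the components of $\tilde h$. The errors are summed using (4.1) and the first part of (4.17). For the main term, (4.17) gives, uniformly on $\Theta$,

$$\sum_{j=2}^k\gamma_j\frac{\gamma_{j-1}D_{j-1}}{\gamma_kD_k}\,u_{k,j}\to\int_0^\infty e^{-tA^\top}f\,\mathrm dt=\psi .$$

Hence $\mathbb E\mathcal R_k=M^{-1}\gamma_kD_k(\mathfrak b_G+o(1))+\widetilde O(n_k^{-2\beta})$. Since $\beta\ge\alpha$, this proves (3.5).

**Concentration of the nonlinear term.** For each $i\ge1$, replace the argument $e_i(\theta)$ of $\tilde g$ and $\tilde h$ by its projection on the ball of radius $i^{-\rho/2}$. By (4.12) and (4.13), this changes $\mathcal R_k$ by a negligible amount in $L^1(\mathbb P)$. It changes $k^{-1}\sum_{i\le k}\mathcal R_i$ by $O(1/k)$.

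The truncated functions are $Ci^{-\rho/2}$-Lipschitz. By Lemma 5 and (4.17), the truncated $\mathcal R_k$ has variance

$$\widetilde O\Big(\gamma_kk^{-\rho}+\sum_j\gamma_j^2\kappa_{k,j}\,j^{-\rho}\Big)=\widetilde O(\gamma_kk^{-\rho}).$$

In the truncated average, the terms that contain $e_i$ have total Lipschitz constant $O(i^{-\rho/2}/k)$, by (4.1). Its variance is thus $\widetilde O(k^{-1-\rho})$. We conclude that

$$\mathcal R_k-\mathbb E\mathcal R_k=o_{\mathbb P}(\gamma_k^{1/2}),\qquad\frac1k\sum_{i\le k}(\mathcal R_i-\mathbb E\mathcal R_i)=o_{\mathbb P}(k^{-1/2}).$$

**The martingale term.** For $u\in\mathcal E_j$, the quantity $\langle u;N_jF\rangle_\pi$ is the centered average of $u\cdot F$ over the $j$-th batch. Since $\mathbb E\|e_j\|_\pi^2\to0$, orthogonality and (4.17) give

$$\mathcal M_k=-\sum_{j\le k}\frac{\gamma_j}M\sum_s\big(e^{-(t_k-t_j)A^\top}f\big)(\theta_j^s)\cdot H_0(V_j^s,\theta_j^s)+o_{\mathbb P}(\gamma_k^{1/2}).$$

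The summands are independent and centered. Their total variance is $M^{-1}\gamma_k(s_G^2+o(1))$, and their third absolute moments add up to $O(\gamma_k^2)$. Lyapunov's theorem gives the first limit in (3.4).

In $\sum_{i\le k}\mathcal M_i$, the weight of the $j$-th batch is $\gamma_j\sum_{i=j}^ku_{i,j}$. By (4.17) and (4.1), it is uniformly bounded. It tends uniformly to $\psi$ for $\delta k\le j\le(1-\delta)k$, for every $\delta>0$. Using orthogonality again, we obtain

$$\bar G_k-\mathbb E\bar G_k=-\frac1{kM}\sum_{j\le k}\sum_s\psi(\theta_j^s)\cdot H_0(V_j^s,\theta_j^s)+o_{\mathbb P}(k^{-1/2}). \tag{4.20}$$

The second limit in (3.4) follows from the CLT for i.i.d. variables. □

### 4.6 Proof of Theorem 3

Let $g_l:=\partial_z^lg(\phi^\star)/l!$ and

$$G_k^{(p)}:=\sum_{l=1}^p\ \sum_{p_1+\dots+p_l=p}\int g_l\big[e_k^{(p_1)},\dots,e_k^{(p_l)}\big]\,\mathrm d\pi .$$

For each fixed $M$, Taylor's formula and Lemma 3 with $R=r+1$ give

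$$\mathbb EG(\phi^k)=G(\phi^\star)+\sum_{p=1}^{r+1}\mathbb EG_k^{(p)}+\widetilde O(\varepsilon_k^{r+2}). \tag{4.21}$$

**Dependence on the batch size.** We claim that $\mathbb EG_k^{(p)}$ is a polynomial in $1/M$ of degree at most $p-1$. Let $\hat\nu_j$ be the empirical measure of the $j$-th batch. By induction in (4.7), $G_k^{(p)}$ is a finite sum of terms

$$\int F\ \mathrm d(\hat\nu_{j_1}-\nu)\cdots\mathrm d(\hat\nu_{j_l}-\nu),\qquad0\le l\le p .$$

Each kernel $F$ is deterministic and does not depend on $M$. For fixed $k$, it is bounded by a constant times the product of the values of $\Lambda$ at its $l$ arguments.

Let $l\ge1$, and center $F$ in each argument. The term becomes $M^{-l}$ times a sum over the sample indices $s_1,\dots,s_l$. Group the summands according to the partition of $\{1,\dots,l\}$ that records which pairs $(j_i,s_i)$ coincide. The expectation of a summand depends only on this partition, and it vanishes if some block is a singleton.

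The number of summands with a given partition is a product of falling factorials of $M$. This is a polynomial in $M$ without constant term. Its degree is the number of blocks, which is at most $l/2$ when there is no singleton. So the expectation of the term is a linear combination of $M^{-1},\dots,M^{-(l-1)}$. This proves the claim. It also shows that the constant term of the polynomial is obtained by setting all the $N_j$ to zero.

**The constant term.** Let $\phi^k_\infty$ solve the recursion with all the $N_j$ set to zero. Lemma 3, (4.18) and (4.21) hold for this recursion, with $\sigma_k$ replaced by $n_k^{-\beta}$. So the constant terms add up to $G(\phi_\infty^k)-G(\phi^\star)+\widetilde O(\varepsilon_k^{r+2})$. In (4.18) we now have $\mathcal M_k=0$ and $\mathcal R_k=\widetilde O(n_k^{-2\beta})$. Together with (4.19), this gives $G(\phi^k_\infty)-G(\phi^\star)=\widetilde O(n_k^{-\alpha-\beta})$.

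**Conclusion.** By (2.3), the weights $\omega_i$ cancel the powers $M^{-1},\dots,M^{-r}$ in (4.21). Hence

$$\big|\mathbb E\widehat G_k-G(\phi^\star)\big|\preceq\frac1k\sum_{i\le k}\big(i^{-b(\alpha+\beta)}+i^{-(r+2)\rho}\big),$$

which is $o(k^{-1/2})$, logarithms included.

Apply (4.20) to each run. For every $i$, the linear part of $\bar G_k^{[i]}-\mathbb E\bar G_k^{[i]}$ is the average of $-\psi\cdot H_0$ over all $2^rk$ draws. Since $\sum_i\omega_i=1$, this average is also the linear part of $\widehat G_k-\mathbb E\widehat G_k$. This proves (3.6).

The $2^r$ runs of batch size one are i.i.d. Their linear parts, multiplied by $\sqrt k$, converge to independent $\mathcal N(0,\bar s_G^2)$ variables. Up to $o_{\mathbb P}(k^{-1/2})$, the mean of these linear parts is $\widehat G_k-G(\phi^\star)$, and their sample standard deviation is $S_k$. The Student limit follows from the continuous mapping theorem. □

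## 5 Choice of the Design Parameters

The condition $bL<a$ in H1 cannot be improved, apart from the boundary case $bL=a$, which we do not treat.

**Proposition 1.** *Let $q=1$ and $H(z,v,\theta)=z-v$, where $V$ is standard Gaussian and independent of $\theta$. Assume H1, but with $bL>a$ in place of $bL<a$. Then $\mathbb E\|\phi^k-\phi^\star\|_\pi^2\to\infty$ for every basis of Section 2.1.*

*Proof.* Here $\phi^\star=0$. By Lemma 6, there is a point $\theta_0$ with $K_k(\theta_0,\theta_0)\asymp n_k^L$. From (2.2),

$$\mathbb E_{k-1}\phi^k(\theta_0)^2\ge(1-2\gamma_k)\phi^{k-1}(\theta_0)^2+\frac{\gamma_k^2}M\Big(\|K_k(\theta_0,\cdot)\phi^{k-1}\|_\pi^2+K_k(\theta_0,\theta_0)\Big).$$

The polynomial $K_k(\theta_0,\cdot)\phi^{k-1}$ has degree at most $2n_k$ in each variable. By (2.1) at that degree, its squared norm is at least $cn_k^{-L}$ times its squared value at $\theta_0$. It is therefore at least $cn_k^L\phi^{k-1}(\theta_0)^2$.

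Since $\gamma_kn_k^L\to\infty$, we get $\mathbb E\phi^k(\theta_0)^2\ge(1+\gamma_k)\mathbb E\phi^{k-1}(\theta_0)^2>0$ for large $k$. This sequence grows faster than any power of $k$. The result follows from $\|\phi^k\|_\pi^2\ge\phi^k(\theta_0)^2/Q_k$. □

Assume H2 to H5, $b(\alpha+\beta)>a/2$ and $\mathfrak b_G\ne0$. The behavior of $G(\phi^k)-G(\phi^\star)$ is then as follows.

| Range | Behavior |
|---|---|
| $bL<a$ and $2bd<a$ | Centered Gaussian limit at scale $\gamma_k^{1/2}$ |
| $bL<a$ and $2bd=a$ | Gaussian limit with nonzero mean |
| $bL<a<2bd$ | Gaussian fluctuations, dominated by a bias of order $\gamma_kD_k$ |
| $bL>a$ | Explosion in mean square can occur |

For Legendre bases $L=2d$, so the two middle regimes are empty. For trigonometric and Chebyshev bases, the third regime occupies half of the stable range of $b$.

The bias does not require a nonlinear mean field. If $H$ is affine in $z$ and $G(\phi)=\|\phi\|_\pi^2$, then $\mathfrak b_G=\int\operatorname{tr}\Sigma\,\mathrm d\varpi$, which is positive unless $\Gamma\equiv0$. The algorithm then reports part of its own simulation noise as uncertainty about $\phi^\star(\theta)$.

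The exponents $(a,b)=(0.875,0.45)$, used in [CFGS17] with the trigonometric basis and $d=1$, belong to the third regime. For a problem that satisfies our assumptions with $\alpha=\beta=1$, they give $\rho=0.2125$. Theorem 3 then applies with $r=1$, that is, to $\widehat G_k=2\bar G_k^{[1]}-\bar G_k^{[0]}$.

## A Estimates for the Projection Kernels

We consider one factor $(\Theta_l,\pi_l)$ and drop the index $l$. Let $\mathsf K_n$ be the projection kernel for degree $n\ge1$, and let $\mathsf D_n$ be the dimension of its range. On the circle, let $w_n:=1$ and let $\operatorname{dist}$ be the usual distance. On $[-1,1]$, let

$$w_n(x):=\big(\sqrt{1-x}+1/n\big)^{-\xi-1/2}\big(\sqrt{1+x}+1/n\big)^{-\xi'-1/2},\qquad\operatorname{dist}(x,y):=|\arccos x-\arccos y| .$$

In both cases, a ball of radius $\delta$ has $\varpi$-measure at most $C\delta$.

**Lemma 6.** *We have $c\le w_n\le Cn^{(L-1)/2}$ and $w_n^2\pi\le C\varpi$. For $n\le n'$, we have $w_n\le w_{n'}\le(n'/n)^Cw_n$. Moreover,*

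$$|\mathsf K_n(x,y)|\le C\,\frac{w_n(x)w_n(y)}{\operatorname{dist}(x,y)+1/n}, \tag{A.1}$$

$$\mathsf K_n(x,x)/\mathsf D_n\to\frac{\mathrm d\varpi}{\mathrm d\pi}(x)\quad\text{at every interior point }x. \tag{A.2}$$

*Finally, there is a point $x_0$ with $\mathsf K_n(x_0,x_0)\asymp n^L$.*

*Proof.* The statements about $w_n$ follow from its definition. On the circle, the others are standard properties of the Dirichlet kernel.

On the interval, let $\mathsf P_n=\mathsf P_n^{(\xi,\xi')}$ be the Jacobi polynomial in the normalization of [Sze75]. Its norm in $L^2(\pi)$ is of order $n^{-1/2}$. Also, $\mathsf P_n(1)\asymp n^\xi$ and $|\mathsf P_n(-1)|\asymp n^{\xi'}$. This gives the last statement, with $x_0=1$ or $x_0=-1$. The limit (A.2) is the classical asymptotic formula for the Christoffel function [Nev86].

By [Sze75, Theorem 7.32.2] and symmetry, $|\mathsf P_n|\le Cn^{-1/2}w_n$. Summing over the basis gives $|\mathsf K_n(x,y)|\le Cn\,w_n(x)w_n(y)$. Next, [Sze75, (4.5.2) and (4.5.4)] state that

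$$\mathsf K_n(x,y)=c_n\frac{\mathsf P_{n+1}(x)\mathsf P_n(y)-\mathsf P_n(x)\mathsf P_{n+1}(y)}{x-y},\qquad\mathsf P_{n+1}(x)=c_n'\mathsf P_n(x)-c_n''(1-x)\mathsf P_n^{(\xi+1,\xi')}(x),$$

with $c_n=O(n)$ and $c_n''=O(1)$. Substitute the second formula in the first. The terms with $c_n'$ cancel. Since $|(1-x)\mathsf P_n^{(\xi+1,\xi')}(x)|\le Cn^{-1/2}\sqrt{1-x}\,w_n(x)$, we obtain

$$|\mathsf K_n(x,y)|\le Cw_n(x)w_n(y)\frac{\sqrt{1-x}+\sqrt{1-y}}{|x-y|}=\frac{Cw_n(x)w_n(y)}{|\sqrt{1-x}-\sqrt{1-y}|} .$$

If $x+y\ge0$, the last denominator is at least $c\operatorname{dist}(x,y)$. The case $x+y\le0$ follows by symmetry. The two bounds on $\mathsf K_n$ together give (A.1). □
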